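# On the Privacy Gained by Hiding a Generator: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The owner of a generative model can publish it, or keep it hidden and release only samples. We ask how much hiding reduces the training data needed for differential privacy when fidelity is measured by discriminators, as in generative adversarial networks (GANs). Under pure differential privacy, the largest possible saving is a square root. First, for discriminators that test second moments in $\mathbb R^d$, we show that releasing $n$ samples takes $\tilde\Theta(d\min\{n,d\}/\epsilon)$ records, with no assumption on the data. The upper bound makes Gaussian sampling purely private with a ridge that does not depend on the dimension. Second, no discriminator class allows a larger exponent. If $m$ records suffice for one private sample, then for every $K$, $O(m^{2+1/K})$ records suffice to publish a generator whose error is $O(K)$ times larger. Finally, for ReLU discriminators, hiding saves only a logarithmic factor. Over a wide range of data sizes, every accurate generator exposes almost one training record per sample to membership inference.

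## 1 Introduction

A GAN trains a generator $g$ on a database of $m$ records until no discriminator in a class $\mathcal F$ can tell generated samples from records (Goodfellow et al., 2014). When the records are sensitive, the usual protection is differentially private training (Abadi et al., 2016), after which $g$ itself can be published. Many applications need less: they release $n$ synthetic samples and never reveal $g$.

Lin, Sekar and Fanti (2021) studied this weaker requirement. Under assumptions on the generators and discriminators, they showed that the samples of an ordinary GAN are $(\epsilon,\delta)$-differentially private with $\delta=O(n/m)$. They noted that releasing $n$ raw records achieves the same rate. They then suggested that methods designed to protect only the samples might achieve a better trade-off between privacy and fidelity.

This raises a basic question. *At the same privacy and fidelity, how many fewer records does a hidden generator need than a published one?* We study it over all training algorithms.

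- **Hiding can save a square root.** For second-moment discriminators, one $\epsilon$-differentially private sample takes $\tilde\Theta(d/\epsilon)$ records, whereas the generator takes $\tilde\Theta(d^2/\epsilon)$. We also find the rate for every $n$ in between (Theorem 2). The main ingredient is that $\mathcal N(0,\lambda I+\sum_i x_ix_i^\top)$ is close in total variation to a purely private mechanism once $\lambda\gtrsim\log^3(m)/\epsilon$, in any dimension (Theorem 1).

- **Hiding never saves more.** For every bounded discriminator class, one purely private sample from $m$ records implies a published generator from $O(m^{2+1/K})$ records, with $O(K)$ times the error (Theorem 3). The proof retrains the generator repeatedly on its own samples. A quadratic bound also holds for approximate privacy (Proposition 1).

- **Against neural discriminators, hiding saves almost nothing.** For one-hidden-layer ReLU networks, one private sample costs as much as the whole generator, up to a logarithmic factor (Corollary 1). Below that cost there is a polynomial range of data sizes in which every training algorithm has $\delta\ge0.99\,n/m$ (Theorem 4).

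Section 2 gives background and related work. Section 3 proves the square-root law, and Section 4 treats neural discriminators through membership inference. Section 5 discusses limitations.

## 2 Background and Related Work

**GANs and fidelity.** Let $X$ be a standard Borel space. Let $\mathcal F$ be a class of measurable functions $X\to[-1,1]$ that is closed under negation. Fidelity is measured by
$$d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\{\mathbb E_\mu f-\mathbb E_\nu f\}.$$
For measurability, we assume that a countable subclass gives the same supremum. This pseudometric is jointly convex and is at most $2d_{\rm TV}$. We measure error against the empirical distribution $\hat\mu_D$ of the database. Generalization bounds convert this to error against the population (Zhang et al., 2018).

**Differential privacy.** Two databases in $X^m$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P[\mathcal M(D)\in E]\le e^\epsilon\mathbb P[\mathcal M(D')\in E]+\delta$ for all neighbors and all events $E$. The case $\delta=0$ is called *pure*, or $\epsilon$-DP. We use three standard facts (Dwork and Roth, 2014).

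- Pure privacy parameters add under composition.
- If $D$ and $D'$ differ in $t$ records, then $\mathbb P[\mathcal M(D)\in E]\le e^{t\epsilon}(\mathbb P[\mathcal M(D')\in E]+t\delta)$. This is group privacy.
- Suppose every distribution on $X$ is within $\rho$ of a member of a finite set $\mathcal C$. The exponential mechanism (McSherry and Talwar, 2007) picks $\nu\in\mathcal C$ with probability proportional to $\exp(-\epsilon m\,d_{\mathcal F}(\nu,\hat\mu_D)/4)$. It is $\epsilon$-DP and satisfies
$$\mathbb E\,d_{\mathcal F}(\nu,\hat\mu_D)\le\rho+\frac{4\log|\mathcal C|}{\epsilon m}.\tag{1}$$

**Private sampling.** Raskhodnikova et al. (2021) showed that privately sampling from a distribution in a known family can be easier than learning it. Ghazi et al. (2023) and Cheu and Nayak (2024) developed this line. Iverson et al. (2025) draw one sample from an unknown Gaussian using about $d\log(1/\delta)/\epsilon$ records, whereas learning takes order $d^2$. Afzali et al. (2026) build private samplers for all learnable families and use them to learn privately. Boedihardjo et al. (2021) obtain private Boolean data from the randomness of sampling, and Pierquin et al. (2026) study privacy amplification from hiding a linear generator.

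Our separation differs from the Gaussian one in that it holds for arbitrary data and with $\delta=0$. To our knowledge, no earlier work identifies the largest possible separation over discriminator classes.

**Gaussian sketches.** Blocki et al. (2012) showed that Gaussian sketches of a well-conditioned data matrix are $(\epsilon,\delta)$-DP. For one sample, a ridge of order $\log(1/\delta)/\epsilon$ suffices (Sheffet, 2019). Generic conversion to pure privacy requires $\delta=e^{-\Omega(d)}$ (Y. Lin et al., 2025). That raises the ridge to order $d/\epsilon$ and erases the saving we are after.

We instead take a lower envelope of Gaussian likelihoods. Such envelopes appear in Borgs et al. (2018), and Fitzsimons (2026) uses a likelihood envelope for pure query release. Our contribution is a dimension-free proof that the Gaussian envelope loses almost no mass.

**Packing and tracing.** A purely private learner, run without the true data, succeeds with a probability that can be bounded below (Beimel et al., 2013). Theorem 3 extends this idea from one run to a chain of runs. It uses a bounded-differences calculation like that of Dwork et al. (2015).

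Section 4 uses the code of Tardos (2008), the robustification and block structure of Bun et al. (2014), and the duplication argument of Steinke and Ullman (2016). Lower bounds at the rate of Corollary 1 were known for releasing all answers to a worst-case query family (Bun et al., 2014; Lyu and Talwar, 2025). Ours applies to a single sample and a standard architecture.

## 3 Bounds on Differential Privacy

A *trainer* maps $D\in X^m$ to a random distribution $g$ on $X$. It has *error* $\alpha$ if $\mathbb E\,d_{\mathcal F}(g,\hat\mu_D)\le\alpha$ for every $D$. It is *$(\epsilon,\delta)$-private for $n$ samples* if training $g$ and releasing $n$ independent draws from it is $(\epsilon,\delta)$-DP. For $n=\infty$, we require that releasing $g$ itself be $(\epsilon,\delta)$-DP.

Let $m_n(\alpha,\epsilon,\delta)$ be the least $m\ge1$ for which such a trainer exists. Then $m_1\le m_2\le\dots\le m_\infty$. Throughout, $c$ and $C$ are positive constants that may change between uses. They are absolute unless we say otherwise.

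We begin with the mechanism behind our upper bound. For records $x_1,\dots,x_m$ in the unit ball of $\mathbb R^d$, let $\Sigma_D=\lambda I+\sum_ix_ix_i^\top$. The density of $\mathcal N(0,\Sigma_D)$ is proportional to $e^{-Q_D/2}$, where
$$Q_D(z)=z^\top\Sigma_D^{-1}z=\max_u\Big\{2\langle u,z\rangle-\lambda\|u\|^2-\sum_i\langle u,x_i\rangle^2\Big\}.$$
Here $u$ acts as a linear discriminator that tries to separate $z$ from the records. We cap the contribution of each record at $\tau$:
$$\tilde Q_D(z)=\max_u\Big\{2\langle u,z\rangle-\lambda\|u\|^2-\sum_i\min\{\langle u,x_i\rangle^2,\tau\}\Big\}.$$
Let $q_D$ be the density proportional to $e^{-\tilde Q_D/2}$.

**Theorem 1 (Gaussian samples with pure privacy).** *There is an absolute constant $C_0$ with the following property. Let $\tau,\beta\in(0,1]$ and*
$$\lambda\ge C_0\,\frac{\log^3(2m)+\log(1/\beta)}{\tau}.\tag{2}$$
*In every dimension, one draw from $q_D$ is $\tau$-DP, and $d_{\rm TV}(q_D,\mathcal N(0,\Sigma_D))\le\beta$ for every $D$.*

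Now let $X$ be the unit sphere in $\mathbb R^d$, and let
$$\mathcal F_2=\{x\mapsto x^\top Wx:\ W=W^\top,\ \|W\|_{\rm op}\le1\}.$$
Write $V(\nu)=\mathbb E_\nu[xx^\top]$. Then $d_{\mathcal F_2}(\mu,\nu)$ is the trace norm $\|V(\mu)-V(\nu)\|_{\rm tr}$.

> **Algorithm 1: Hidden generator for second moments.**
>
> **Input:** $m$ unit vectors $D$, the number of samples $n$, and $\epsilon\le1$.
>
> 1. Set $\tau=\epsilon/n$ and $\beta=m^{-2}$. Choose $\lambda$ with equality in (2).
> 2. Let $g$ be the law of $z/\|z\|$, where $z$ has density proportional to $\|z\|^2e^{-\tilde Q_D(z)/2}$.
> 3. Release $n$ independent samples from $g$.

**Theorem 2 (Achievability).** *There are absolute constants $\alpha_0,d_0>0$ such that, for $\mathcal F_2$ with $d\ge d_0$, $\alpha\le\alpha_0$, $\epsilon\le1$ and $1\le n\le\infty$,*
$$c\,\frac{d\min\{n,d\}}{\epsilon}\ \le\ m_n(\alpha,\epsilon,0)\ \le\ C\,\frac{d\min\{n,d\}}{\alpha\epsilon}\log^3\frac{d}{\alpha\epsilon}.$$
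*For $n\le d$, Algorithm 1 attains the upper bound.*

So publishing the generator can require nearly the square of the number of records needed for one sample. The next theorem shows that this is the worst case.

**Theorem 3 (Converse for every class).** *Let $\mathcal F$ be any class as in Section 2. Suppose a trainer on $m$ records has error $\alpha\in(0,1)$ and is $(\epsilon,0)$-private for one sample. Let $K\ge1$ be an integer, and put*
$$M=\max\{1,(e^\epsilon-1)m\},\qquad R=\lceil(M/\alpha^2)^{1/K}\rceil.$$
*Then the distributions on $X$ have a $(2K+4)\alpha$-cover under $d_{\mathcal F}$ of size at most $e^{6KRM^2}$. Consequently,*
$$m_\infty\big((3K+4)\alpha,\epsilon,0\big)\le\Big\lceil\frac{24RM^2}{\alpha\epsilon}\Big\rceil.$$

For approximate privacy, a more direct argument gives a quadratic bound.

**Proposition 1 (Converse for $\delta>0$).** *For any $\mathcal F$, let $m=m_1(\alpha,1,\delta)$, where $\alpha\le1/2$ and $0<\delta\le\alpha^2/m$. Then*
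$$m_\infty(9\alpha,1,2m\delta/\alpha)\le Cm^2\sqrt{\log(1/\delta)}/\alpha.$$

(Proof in Appendix A.)

**Discussion.** For fixed $\alpha$ and $\epsilon$, Theorem 3 gives $O(m^{2+1/K})$ records. Taking $K=\lceil\log_2(M/\alpha^2)\rceil$ makes $R=2$. The exponent is then exactly two, and the error grows by a logarithmic factor.

This form is tight up to logarithms. Take $\mathcal F_2$ with $\epsilon=1$ and $\alpha=c/\log d$. By Theorem 2, one sample needs $O(d\log^4d)$ records. Theorem 3 then publishes a generator with error $\alpha_0$ from $\tilde O(d^2)$ records, and Theorem 2 says that $\Omega(d^2)$ are necessary.

### 3.1 Proof of Theorem 1

Each capped term lies in $[0,\tau]$, so $|\tilde Q_D-\tilde Q_{D'}|\le\tau$ everywhere for neighboring databases. The unnormalized density and its integral each change by a factor of at most $e^{\tau/2}$. This proves privacy.

For accuracy, write $\Sigma=\Sigma_D$ and $\Sigma_{-J}=\Sigma-\sum_{i\in J}x_ix_i^\top$. Maximizing over the set $J$ of capped terms gives
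$$\tilde Q_D(z)=\max_{J\subseteq[m]}\{z^\top\Sigma_{-J}^{-1}z-\tau|J|\}.\tag{3}$$
The next lemma shows that the empty set is usually a maximizer.

**Lemma 1 (Simultaneous deletion).** *Let $\lambda\ge1$ and $z\sim\mathcal N(0,\Sigma)$. With probability at least $1-\beta$, every $J\subseteq[m]$ satisfies*
$$\Delta_J:=z^\top(\Sigma_{-J}^{-1}-\Sigma^{-1})z\le\frac{C_0|J|}{\lambda}\big(\log^3(2m)+\log(1/\beta)\big).$$

We may take $C_0$ large enough that (2) implies $\lambda\ge1$. By (3), $\tilde Q_D\ge Q_D$ everywhere. By (2) and Lemma 1, equality holds outside a set $E_0$ of Gaussian probability at most $\beta$. The normalizing integral of $q_D$ is therefore at most the Gaussian one, so $q_D$ is at least the Gaussian density outside $E_0$. Hence the total variation distance is at most $\beta$. $\square$

A direct union bound over $J$ does not prove Lemma 1. If $J$ consists of identical records, $\Delta_J$ can be $|J|/\lambda$ times a $\chi^2_1$ variable, whose tail does not improve as $|J|$ grows. We use chaining instead.

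*Proof of Lemma 1.* We use three facts about a standard Gaussian vector $\zeta$ (Boucheron et al., 2013).

- An $L$-Lipschitz function of $\zeta$ is $L$-sub-Gaussian about its mean.
- The maximum of $N$ centered $L$-sub-Gaussian variables has mean at most $L\sqrt{2\log N}$.
- If $N$ vectors $v$ are $\rho$-separated, then $\mathbb E\max_v\langle\zeta,v\rangle\ge c\rho\sqrt{\log N}$. This is Sudakov's inequality.

*Step 1: a Gaussian supremum.* Let $A$ be the matrix with columns $x_i$. Put
$$\Gamma=A^\top A/\lambda,\qquad H=A^\top\Sigma^{-1}A=\Gamma(I+\Gamma)^{-1},\qquad a=A^\top\Sigma^{-1}z.$$
Then $a$ has the law of $H^{1/2}\zeta$. Also $H\preceq I$ and $H_{ii}\le\Gamma_{ii}\le1/\lambda$. The Woodbury identity gives $\Delta_J=a_J^\top(I-H_{JJ})^{-1}a_J$.

Fix $j\in[m]$, and let $\|b\|_0$ count the nonzero entries of $b$. Since $I-H=(I+\Gamma)^{-1}$,
$$\max_{|J|=j}\sqrt{\Delta_J}=Z:=\sup_{b\in T}\langle a,b\rangle,\qquad T=\{b\in\mathbb R^m:\ \|b\|_0\le j,\ b^\top(I+\Gamma)^{-1}b\le1\}.$$
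If $b\in T$ is supported on $J$ with $|J|=j$, then
$$\mathbb E\langle a,b\rangle^2\le\mathbb E\Delta_J=\sum_{i\in J}x_i^\top\Sigma_{-J}^{-1}x_i\le j/\lambda.\tag{4}$$

*Step 2: local covers.* Put $\theta=\sqrt{j\log(2m)/\lambda}$. For $b_0\in T$, let $T(b_0,r)=\{b\in T:\|b-b_0\|\le r\}$. We claim that if $r\ge8$, every $(r/2)$-separated set $\mathcal S\subseteq T(b_0,r)$ satisfies
$$r\sqrt{\log|\mathcal S|}\le C\theta.\tag{5}$$

Let $P$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $\kappa=r^2/64\ge1$. Every $b\in T$ has $\|(I-P)b\|^2\le1+\kappa\le r^2/32$. Distinct $b,b'\in\mathcal S$ therefore satisfy
$$\|P(b-b')\|^2\ge r^2/4-r^2/8=r^2/8.$$
On the other hand, $P\preceq\Gamma/\kappa$, so $P_{ii}\le64/(\lambda r^2)$. Each $b-b_0$ has at most $2j$ nonzero entries, so $\|b-b_0\|_1\le\sqrt{2j}\,r$. Hence
$$\mathbb E\max_{b\in\mathcal S}\langle\zeta,P(b-b_0)\rangle\le\sqrt{2j}\,r\,\mathbb E\|P\zeta\|_\infty\le16\theta.$$
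Sudakov's inequality gives (5).

*Step 3: chaining.* Define
$$\omega(r)=\sup_{b_0\in T}\mathbb E\sup_{b\in T(b_0,r)}\langle a,b-b_0\rangle.$$
For $r\le8$, we have $\omega(r)\le8\sqrt{2j}\,\mathbb E\|a\|_\infty\le16\theta$.

For $r\ge8$, take $\mathcal S$ maximal in Step 2, so that the sets $T(b_1,r/2)$ with $b_1\in\mathcal S$ cover $T(b_0,r)$. For each $b_1$, the variable $\sup_{b\in T(b_1,r/2)}\langle a,b-b_0\rangle$ has mean at most $\omega(r/2)$. It is $(3r/2)$-Lipschitz in $\zeta$. By (5),
$$\omega(r)\le\omega(r/2)+C\theta.$$
Finally, $0\in T$, and $\|b\|^2\le1+\|\Gamma\|_{\rm op}\le1+m$ on $T$. Iterating gives $\mathbb EZ\le C\theta\log(2m)$.

By (4), $Z$ is $\sqrt{j/\lambda}$-Lipschitz in $\zeta$. So, with probability at least $1-\beta/m$,
$$Z\le C\theta\log(2m)+\sqrt{2(j/\lambda)\log(m/\beta)}.$$
Square this inequality and take a union bound over $j$. $\square$

### 3.2 Proof of Theorem 2

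*Upper bound.* The weight $\|z\|^2$ in Algorithm 1 does not depend on the data. The argument of Section 3.1 therefore makes each sample $\tau$-DP, and the $n$ samples together are $\epsilon$-DP.

Let $p^*$ be the density proportional to $\|z\|^2e^{-Q_D(z)/2}$. A centered Gaussian satisfies $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$, so Cauchy–Schwarz gives $p^*(E_0)\le\sqrt{3\beta}$. As in Section 3.1, the density in Algorithm 1 is then within $\sqrt3/m$ of $p^*$ in total variation. Moreover,
$$\mathbb E_{p^*}\frac{zz^\top}{\|z\|^2}=\frac{\Sigma_D}{\operatorname{tr}\Sigma_D}=\frac{m}{m+\lambda d}V(\hat\mu_D)+\frac{\lambda d}{m+\lambda d}\cdot\frac Id.$$
It follows that
$$d_{\mathcal F_2}(g,\hat\mu_D)\le\frac{2\lambda d+2\sqrt3}{m}\le\frac{Cnd\log^3(2m)}{\epsilon m}.$$
This proves the upper bound for $n\le d$.

For $n>d$, a volume bound gives an $(\alpha/2)$-cover of the second-moment matrices of size at most $(5/\alpha)^{d^2}$. Apply (1).

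*Lower bound.* By monotonicity, we may assume $n\le d$. We combine repeated sampling with a packing of subspaces, as used by Kapralov and Talwar (2013).

Let $r=\min\{m,\lfloor d/2\rfloor\}$. For an absolute $c_1>0$, there are at least $e^{c_1rd}$ rank-$r$ orthogonal projections with pairwise trace distance at least $c_1r$ (Pajor, 1998). For each such projection $P$, there are $m$ unit vectors with second moment $P/r$. This holds because unit-norm tight frames of $m\ge r$ vectors exist in $\mathbb R^r$ (Goyal et al., 2001). Set $\alpha_0=\min\{c_1/12,1/2\}$.

On one of these databases, run the trainer $t=\lceil r/(\alpha_0^2n)\rceil$ times independently, drawing $n$ samples each time. Let $\hat V$ be the empirical second moment of all the samples. Let $\bar V$ be the average of $V(g)$ over the runs. Then
$$\mathbb E\|\bar V-P/r\|_{\rm tr}\le\alpha_0,\qquad\mathbb E\|\hat V-\bar V\|_F\le(tn)^{-1/2}\le\alpha_0/\sqrt r.$$

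Let $\|\cdot\|_{(2r)}$ denote the sum of the $2r$ largest singular values. This norm is at most the trace norm and at most $\sqrt{2r}\|\cdot\|_F$. Therefore $\mathbb E\|\hat V-P/r\|_{(2r)}\le3\alpha_0$. The candidates $P/r$ are $c_1$-separated in this norm, since their differences have rank at most $2r$. By Markov's inequality, the candidate nearest to $\hat V$ is correct with probability at least $1/2$.

The whole experiment is $t\epsilon$-DP. Group privacy gives $\frac12e^{c_1rd}e^{-t\epsilon m}\le1$, and hence $\epsilon m\ge cd\min\{n,r\}$ for large $d$. The minimum cannot equal $m$ when $\epsilon\le1$ and $d$ is large. So it equals $\min\{n,\lfloor d/2\rfloor\}$. $\square$

### 3.3 Proof of Theorem 3

We build a random process that never sees any data, yet lands near any given distribution with probability at least $e^{-6KRM^2}$. Its existence limits the number of well-separated distributions.

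Let $\bar g_D$ be the law of one released sample. For a distribution $\nu$ and a sample $S\in X^t$, define
$$\Phi(\nu)=\mathbb E_{D\sim\nu^m}[\bar g_D],\qquad G_S=\Phi(\hat\mu_S).$$

**Lemma 2.** *For all distributions $\nu,\nu'$ and all $t\ge1$:*

1. *$d_{\mathcal F}(\Phi(\nu),\nu)\le\alpha$.*
2. *$\Phi(\nu)\le e^{Md_{\rm TV}(\nu,\nu')}\Phi(\nu')$ as measures.*
3. *If $S\sim\nu^t$ and $\bar G=\mathbb EG_S$, then $d_{\mathcal F}(\bar G,\nu)\le\alpha$ and $\mathbb E\,d_{\rm KL}(\bar G\,\|\,G_S)\le M^2/(8t)$.*

*Proof.* Part 1 follows from convexity and $\mathbb E\hat\mu_D=\nu$. The first claim of part 3 follows from part 1 in the same way.

For part 2, fix an event $E$ and change the law of the records from $\nu'$ to $\nu$, one record at a time. At a given step, let $h(x)$ be the expectation of $\bar g_D(E)$ when the record being changed equals $x$. Privacy gives $\sup h\le e^\epsilon\inf h$. Hence
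$$\mathbb E_\nu h\le\big(1+(e^\epsilon-1)d_{\rm TV}(\nu,\nu')\big)\,\mathbb E_{\nu'}h.$$
Multiplying the $m$ factors proves part 2.

For the remaining claim, fix $E$ with $\bar G(E)>0$. By part 2, $\log G_S(E)$ is finite and changes by at most $M/t$ when one entry of $S$ changes. The exponential-moment form of the bounded-differences inequality gives
$$\log\bar G(E)\le\mathbb E\log G_S(E)+\frac t8\Big(\frac Mt\Big)^2.$$
Multiply by $\bar G(E)$ and sum over the cells of a finite partition. Then refine along a sequence of partitions that generates the Borel sets, and apply monotone convergence. $\square$

Fix a target distribution $\mu$, and put $t_j=\lceil M\rceil R^j$. Define
$$\mu_1=\Phi(\mu),\qquad\mu_{j+1}=\mathbb E_{S\sim\mu_j^{t_j}}[G_S]\quad(1\le j\le K).$$
Lemma 2 gives $d_{\mathcal F}(\mu_{K+1},\mu)\le(K+1)\alpha$. We compare two laws for $(S_1,\dots,S_K)$.

- Under $\mathbb P_\mu$, the $S_j$ are independent, with $S_j\sim\mu_j^{t_j}$.
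- Under $\mathbb Q$, we draw $S_1\sim\Phi(\nu_0)^{t_1}$ for a fixed $\nu_0$, and then $S_{j+1}\sim G_{S_j}^{t_{j+1}}$.

The second process retrains the generator on its own output and does not depend on $\mu$. By the chain rule and Lemma 2,
$$\begin{aligned}
d_{\rm KL}(\mathbb P_\mu\|\mathbb Q)&=t_1\,d_{\rm KL}(\mu_1\|\Phi(\nu_0))+\sum_{j<K}t_{j+1}\,\mathbb E\,d_{\rm KL}(\mu_{j+1}\|G_{S_j})\\
&\le t_1M+(K-1)\frac{RM^2}{8}\ \le\ 2KRM^2.
\end{aligned}$$
Each generation has $R$ times more samples than the last, but the bound on the divergence per sample shrinks by the same factor. This is the source of the quadratic bound.

Since $t_K\ge M^2/\alpha^2$, Pinsker's inequality and Lemma 2 give
$$\mathbb E_{\mathbb P_\mu}\,d_{\mathcal F}(G_{S_K},\mu_{K+1})\le\sqrt{\frac{2M^2}{8t_K}}\le\frac\alpha2.$$
So the event $E_\mu=\{d_{\mathcal F}(G_{S_K},\mu)\le(K+2)\alpha\}$ has $\mathbb P_\mu$-probability at least $1/2$. Data processing yields
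$$\tfrac12\log\frac1{\mathbb Q(E_\mu)}-\log2\le2KRM^2,$$
and therefore $\mathbb Q(E_\mu)\ge e^{-6KRM^2}$.

If $d_{\mathcal F}(\mu,\mu')>(2K+4)\alpha$, then $E_\mu$ and $E_{\mu'}$ are disjoint. A family separated in this way has at most $e^{6KRM^2}$ members, and a maximal such family is the required cover. With $\lceil24RM^2/(\alpha\epsilon)\rceil$ records, the second term of (1) is at most $K\alpha$. $\square$

## 4 Bounds on Robustness to Membership Inference Attacks

We now show that the saving of Theorem 2 disappears for neural discriminators. Let $X=\{0,1\}^d$. Let $\mathcal F^{\rm ReLU}_w$ consist of the networks with one hidden layer of $w$ ReLU units, all weights and biases in $[-3d,3d]$, and output clipped to $[-1,1]$. Throughout this section we assume
$$4\le w\le2^{d/4},\qquad d^{-1/2}\le\alpha\le c,\tag{6}$$
for a sufficiently small $c$. In particular, $d$ is large. Put $N=wd/\alpha^2$. Up to a logarithmic factor, $N$ records suffice for generalization to error $\alpha$.

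We use the membership test of Lin, Sekar and Fanti. The database is drawn i.i.d. from $\mu$. The attacker knows $\mu$, sees $n$ generated samples, and decides whether to flag a test record. The true positive rate TP is the probability of flagging a uniformly chosen training record. The false positive rate FP is the probability of flagging a fresh draw from $\mu$.

**Theorem 4 (Each sample exposes a record).** *For every $\gamma\in(0,1/2]$, there is $c=c(\gamma)>0$ such that the following holds under (6). Let $N\le m\le cN\sqrt d$ and $n\le cN$. For every trainer with error $\alpha$ against $\mathcal F_w^{\rm ReLU}$, there are a distribution $\mu$ and an attack with*
$$\mathrm{TP}\ge(1-\gamma)\frac nm,\qquad\mathrm{FP}\le\exp(-cdN^2/m^2).$$
*In particular, privacy for $n$ samples requires $\delta\ge(1-\gamma)n/m-\exp(\epsilon-cdN^2/m^2)$.*

**Corollary 1 (One sample costs as much as the generator).** *Assume (6) and $\epsilon\le1$. Suppose a trainer on $m$ records has error $\alpha$ against $\mathcal F_w^{\rm ReLU}$ and is $(\epsilon,\delta)$-private for one sample, with $0\le\delta\le(md)^{-2}$. Then*
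$$m\ge c\,\frac{wd}{\alpha^2\epsilon}\sqrt{d\min\{d,\log(1/\delta)\}}.$$
*Consequently, $m_\infty(\alpha,\epsilon,\delta)\le C\log(wd)\,m_1(\alpha,\epsilon,\delta)$ whenever $0\le\delta\le(wd/\epsilon)^{-C}$.*

**Discussion.** The generator $g=\hat\mu_D$ has error zero and is $(0,n/m)$-private for $n$ samples. Theorem 4 shows that, for $N\le m\ll N\sqrt{d/(\epsilon+\log m)}$ and $n\le cN$, no accurate trainer does appreciably better. The converse of Lin, Sekar and Fanti concerns one training procedure, $n=1$ and $\epsilon=O(1/m)$. Theorem 4 covers all trainers and large $\epsilon$, and it identifies the leading constant.

### 4.1 Proof of Theorem 4

The proof has two parts. The discriminators force the generator to be accurate inside many separate blocks. A fingerprinting code then traces each sample within its block.

**Blocks.** Put
$$\eta=\gamma/1000,\quad k=\lfloor d/4\rfloor,\quad q=\lfloor\log_2(w/4)\rfloor,\quad L=\lfloor\eta^2/\alpha^2\rfloor.$$
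By (6), $q\le k$ and $1\le L\le k$. Split a string into fields $a,u,v,y$ of lengths $q,k,L,k$, and ignore any remaining bits. Call the string *valid* if $u$ and $v$ each contain exactly one 1. Its *block* is then $b=(a,u,v)$. There are $B=2^qkL\ge\eta^2N/80$ blocks. Write $\chi_0=1$, and $\chi_j=2y_j-1$ for $j\in[k]$.

**Lemma 3.** *Let $\nu$ be supported on valid strings, let $g$ be any distribution, and let $\Delta=d_{\mathcal F_w^{\rm ReLU}}(g,\nu)$. Put $e^j_b=\int\mathbf 1_b\,\chi_j\,d(g-\nu)$. Then $g(\text{invalid})\le\Delta$, and $\|e^j\|_1\le3\sqrt L\,\Delta$ for $0\le j\le k$.*

(Proof in Appendix B.)

**The code.** Fix an integer $s\ge1$ and let $\rho=1/(100s)$. Draw $p\in[0,1]^k$ with independent coordinates. Each coordinate equals $0$ with probability $1/4$ and $1$ with probability $1/4$. Otherwise it has density proportional to $(p_j(1-p_j))^{-1/2}$ on $[\rho,1-\rho]$.

A *codeword* $y$ has independent Bernoulli$(p_j)$ bits. Let $\varphi_j(y)=(y_j-p_j)/\sqrt{p_j(1-p_j)}$, with $\varphi_j=0$ when $p_j\in\{0,1\}$. A word $y'$ *accuses* $y$ if
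$$\sum_j(2y_j'-1)\varphi_j(y)\ge\frac{k}{10s}.$$
It is *faithful* to a list of codewords if it differs from them on at most $k/20$ of the coordinates where they all agree.

**Lemma 4.**

1. *For fixed $p$ and $y'$, a fresh codeword is accused with probability at most $\xi=e^{-k/(300s^2)}$.*
2. *Draw $p$, and then a list $\mathbf y$ of $s'$ independent codewords, where $1\le s'\le s$. Let $\psi(\mathbf y)$ be the maximum, over faithful $y'$, of $\mathbb P[y'\text{ accuses no member of }\mathbf y\mid\mathbf y]$. Then $\mathbb E\psi\le800s/k$.*

(Proof in Appendix C.)

**The attack.** Fix a number of users $U\le m$, and set $s=\lceil(1+U/B)/\eta\rceil$. Draw an independent vector $p^b$ for each block. Let $\mu_p$ choose a uniform block and then a codeword for that block, with the unused bits set to zero.

Draw $U$ users independently from $\mu_p$. Form $D$ by repeating each user $\lfloor m/U\rfloor$ or $\lceil m/U\rceil$ times, in a fixed pattern. The attack flags a record if some released sample in the same block accuses it.

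**Lemma 5.** *Suppose $s\le\eta k$ and $n-1\le\eta U/s$. Then the expected number of flagged users is at least $(1-\gamma)n$. For every $p$, a draw from $\mu_p$ that is independent of the samples is flagged with probability at most $n\xi/B$.*

*Proof.* A fresh draw shares the block of a given sample with probability at most $1/B$. The second claim then follows from Lemma 4 and a union bound.

For the first claim, apply Lemma 3 with $\nu=\hat\mu_D$. This gives $\mathbb E\,g(\text{invalid})\le\eta$ and $\mathbb E\|e^j\|_1\le3\eta$. Call a block *regular* if it contains between $1$ and $s$ users. We bound five ways in which a given sample can fail.

1. *It is invalid.* This has probability at most $\eta$.

2. *Its block is not regular.* A user's block contains at most $1+U/B$ users on average. By Markov's inequality, irregular blocks have expected empirical mass at most $\eta$. Adding $\mathbb E\|e^0\|_1$ gives $4\eta$.

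3. *Its block is regular, but it is unfaithful to the users there.* If those users agree on coordinate $j$, then the $g$-probability of landing in $b$ and disagreeing with them is at most $(|e_b^0|+|e_b^j|)/2$. The expected number of such disagreements is thus at most $3\eta k$. Markov's inequality gives $60\eta$.

4. *Its block is regular and it is faithful, but it accuses nobody.* Given $D$, the sample is independent of $p$. Let $\psi_b\in[0,1]$ be the quantity of Lemma 4 for block $b$. The probability is at most
$$\mathbb E\sum_{b\text{ regular}}g(b)\psi_b\le3\eta+\mathbb E\sum_{b\text{ regular}}\hat\mu_D(b)\psi_b\le803\eta.$$
For the last step, condition on the blocks of the users and apply Lemma 4.

5. *Its block is regular and was hit by an earlier sample.* A regular block has empirical mass at most $2s/U$. The samples are independent given $g$, so the probability is at most $3\eta+2(n-1)s/U\le5\eta$.

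These bounds sum to less than $\gamma$. A sample that avoids all five failures flags a user in a block that no earlier sample reached. $\square$

To prove Theorem 4, take $U=m$. Then $s\le C(\gamma)m/N$. For small $c$, the hypotheses of Lemma 5 hold and $n\le B$. Some fixed $p$ attains the expected number of flagged users, which gives the bound on TP. The bound on FP holds for every $p$. Finally, replacing the tested record by a fresh draw shows that privacy forces $\mathrm{TP}\le e^\epsilon\,\mathrm{FP}+\delta$. $\square$

### 4.2 Proof of Corollary 1

Take $\gamma=1/2$ and $n=1$. Let
$$\kappa=\min\{\log(1/\delta),c_2d\},\qquad s_0=\sqrt{k/(300\kappa)},$$
where the constant $c_2$ is small enough that $\eta s_0\ge4$. For large $d$, we have $\kappa\ge2\log d$.

Set $U=\min\{m,\lfloor\eta s_0/2\rfloor B\}$. Then $s\le s_0\le\sqrt d\le\eta k$ and $\xi\le e^{-\kappa}$. By Lemma 5, some user is flagged with probability at least $1/(2U)$.

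That user has at most $t=\lceil m/U\rceil$ copies in $D$. If we replace them by a fixed record, the user is flagged with probability at most $\xi/B$. Applying group privacy for each $p$ and each list of users, and then averaging, gives
$$\frac1{2U}\le e^{t\epsilon}\Big(\frac\xi B+t\delta\Big).$$
Now $U/B\le\sqrt d$, $Ut\le2m$ and $m\delta\le\sqrt\delta/d$. Therefore
$$e^{-t\epsilon}\le2\sqrt d\,e^{-\kappa}+4m\delta\le e^{-\kappa/2}.$$
Hence $t\ge\kappa/(2\epsilon)\ge2$, which forces $U<m$. We conclude that $m\ge Ut/2\ge cB\sqrt{d\kappa}/\epsilon$, as claimed.

For the comparison with $m_\infty$, round the network parameters. This gives an $(\alpha/4)$-net $\mathcal Q$ of the discriminators in the supremum norm, with $\log|\mathcal Q|=O(wd\log(wd))$. Two known results answer a finite family $\mathcal Q$ with expected maximum error $O(\alpha)$.

- Under $(\epsilon,\delta)$-DP, $O(\sqrt{\log|X|\log(1/\delta)}\,\log|\mathcal Q|/(\epsilon\alpha^2))$ records suffice (Hardt and Rothblum, 2010; Gupta et al., 2012).
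- Under $\epsilon$-DP, $O(\log|X|\log|\mathcal Q|/(\epsilon\alpha^2))$ records suffice (Fitzsimons, 2026).

Publishing the distribution that best fits the answers at most doubles the error. The better of the two bounds matches our lower bound up to $O(\log(wd))$. It also shows that $m_1\le(wd)^{O(1)}/\epsilon$, so $\delta\le(wd/\epsilon)^{-C}$ implies $\delta\le(m_1d)^{-2}$. $\square$

## 5 Discussion

Whether it pays to protect samples instead of parameters depends on the discriminators. For second moments, hiding the generator reduces the data needed for pure privacy to roughly its square root, and no bounded class allows a better exponent. For shallow ReLU networks, a single sample already carries nearly the full cost.

**Limitations and future work**

(1) The results concern data requirements. Evaluating $\tilde Q_D$ through (3) takes exponential time, and we do not know an efficient sampler with the guarantee of Theorem 1.

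(2) Theorem 3 loses a factor $O(K)$ in error. We do not know whether the exponent two can be reached with only a constant-factor loss.

(3) For inverse-polynomial $\delta$, we have not determined whether the exponent in Proposition 1 is optimal.

(4) The lower bounds require accuracy on every database. They do not rule out larger gains when the data are known to come from a restricted family.

## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.
- A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.
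- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
- M. Boedihardjo, T. Strohmer, R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. arXiv:2109.14839, 2021.
- C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
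- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549, 2023.
- I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- V. Goyal, J. Kovačević, J. Kelner. Quantized frame expansions with erasures. *Applied and Computational Harmonic Analysis*, 2001.
- A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. *TCC*, 2012.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- V. Iverson, G. Kamath, A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. arXiv:2503.01766, 2025.
- M. Kapralov, K. Talwar. On differentially private low rank approximation. *SODA*, 2013.
- Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
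- Z. Lin, V. Sekar, G. Fanti. On the privacy properties of GAN-generated samples. *AISTATS*, 2021. arXiv:2206.01349.
- X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *STOC*, 2025.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Pajor. Metric entropy of the Grassmann manifold. In *Convex Geometric Analysis*, MSRI Publications 34, 1998.
- C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.
- S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.
- O. Sheffet. Old techniques in differentially private linear regression. *ALT*, 2019.
- T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
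- G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.
- P. Zhang, Q. Liu, D. Zhou, T. Xu, X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.

## Appendix

### A Proof of Proposition 1

For $S\in X^t$ with $t\ge m$, train on $m$ entries of $S$ drawn without replacement. Let $G_S$ be the law of one released sample. Convexity gives $d_{\mathcal F}(G_S,\hat\mu_S)\le\alpha$.

Subsampling $m$ of $t$ records turns an $(\epsilon,\delta)$-DP mechanism into a $((e^\epsilon-1)m/t,\delta m/t)$-DP one (Balle et al., 2018). A draw from $G_S$ is therefore $(\epsilon_0,\delta_0)$-DP, with $\epsilon_0=2m/t$ and $\delta_0=m\delta/t$.

Let $p$ and $q$ be the output densities on two neighbors. Where $p\ge q$, the triangle inequality through $\min\{p,e^{\epsilon_0}q\}$ gives
$$(\sqrt p-\sqrt q)^2\le2(p-e^{\epsilon_0}q)_++p\,\epsilon_0^2/2.$$
Together with the symmetric bound, this yields $\int(\sqrt p-\sqrt q)^2\le4\delta_0+\epsilon_0^2$.

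Take $t=\lceil m^2/\alpha^2\rceil$, any distribution $\nu$, and independent $S,S'\sim\nu^t$. Apply the Efron–Stein inequality to $\sqrt{G_S(E)}$, sum over the cells $E$ of a finite partition, and refine the partition. This gives
$$\mathbb E\int\big(\sqrt{dG_S}-\sqrt{dG_{S'}}\big)^2\le t(4\delta_0+\epsilon_0^2)\le8\alpha^2.$$
Since $\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2$, we obtain $\mathbb E\,d_{\mathcal F}(G_S,G_{S'})\le6\alpha$. Hence, for every $\nu$,
$$\mathbb E\,d_{\mathcal F}(\hat\mu_S,\nu)\le\mathbb E\,d_{\mathcal F}(\hat\mu_S,\hat\mu_{S'})\le8\alpha.$$

Now take a database $D$ of size $m'=\lceil Cm\sqrt{t\log(1/\delta)}\rceil$. Publish the empirical distribution of $t$ independent draws from $G_D$. The last display with $\nu=G_D$ bounds its error by $9\alpha$.

Each draw is $(\epsilon_1,\delta_1)$-DP, with $\epsilon_1=2m/m'$ and $\delta_1=m\delta/m'$. By advanced composition (Dwork and Roth, 2014), the release has privacy parameters
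$$\Big(\epsilon_1\sqrt{2t\log(1/\delta)}+t\epsilon_1(e^{\epsilon_1}-1),\ \ t\delta_1+\delta\Big).$$
For large $C$, these are at most $1$ and $2m\delta/\alpha$. $\square$

### B Proof of Lemma 3

After clipping, $|\sum_iu_i-1|+|\sum_\ell v_\ell-1|$ is the indicator of the invalid strings. It uses four ReLU units, so $g(\text{invalid})\le\Delta$.

Fix $j$ and signs $\sigma_{a,i},\theta_\ell\in\{\pm1\}$. Define
$$\phi(t)=-\tfrac12(t+5)_++\tfrac32(t+3)_+-2(t+1)_++2(t-1)_+.$$
This function vanishes for $t\le-5$, and it maps the sum of three signs to their product. The Hamming distance $\|a-a'\|_1$ is affine in $a\in\{0,1\}^q$. Therefore
$$\sum_{a'\in\{0,1\}^q}\phi\Big(\sum_i\sigma_{a',i}u_i+\sum_\ell\theta_\ell v_\ell+\chi_j-8\|a-a'\|_1\Big)$$
is a network with $4\cdot2^q\le w$ units and parameters in $[-3d,3d]$. On a valid string with $u_i=v_\ell=1$, it equals $\sigma_{a,i}\theta_\ell\chi_j$. After clipping, the invalid strings contribute at most $\Delta$ in absolute value. Hence
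$$\sum_{a,i}\sigma_{a,i}\sum_\ell\theta_\ell\,e^j_{a,i,\ell}\le2\Delta.$$
Maximize over $\sigma$, and then average over uniform $\theta$. Khintchine's inequality and Cauchy–Schwarz give $\mathbb E|\langle\theta,e\rangle|\ge\|e\|_2/\sqrt2\ge\|e\|_1/\sqrt{2L}$ for every $e\in\mathbb R^L$. So $\|e^j\|_1\le2\sqrt{2L}\,\Delta\le3\sqrt L\,\Delta$. $\square$

### C Proof of Lemma 4

For part 1, the summands of the score are independent and centered. Each has variance at most $1$ and absolute value at most $10\sqrt s$. Bernstein's inequality bounds the probability of accusation by
$$\exp\Big(-\frac{k^2/(100s^2)}{2k+2k/(3\sqrt s)}\Big)\le e^{-k/(300s^2)}.$$

For part 2, let $W_j=\sum_{y\in\mathbf y}\varphi_j(y)$ and $\bar W_j=\mathbb E[W_j\mid\mathbf y]$. Then $\mathbb EW_j^2\le s$. Put
$$Z=\int_\rho^{1-\rho}(p(1-p))^{-1/2}\,dp\in[2.7,\pi].$$
For a given pattern of column $j$ with $h$ ones,
$$\mathbb E[W_j\mathbf 1_{\rm pattern}]=\frac1{2Z}\int_\rho^{1-\rho}\frac{h-s'p}{p(1-p)}\,p^h(1-p)^{s'-h}\,dp=\frac{(1-\rho)^h\rho^{s'-h}-\rho^h(1-\rho)^{s'-h}}{2Z}.$$

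For the all-ones pattern, this lies between $0.98/(2Z)$ and $1/(2Z)$. That pattern has probability at least $1/4$, so $\bar W_j$ takes a value $w^*\in(0,1)$ on it. By symmetry, $\bar W_j=-w^*$ on the all-zeros pattern. Over all other patterns, the absolute values of the displayed expression sum to at most $(1-(1-\rho)^{s'})/Z\le0.01/Z$.

Let $R_j=w^*$ if column $j$ is constant, and $R_j=-|\bar W_j|$ otherwise. The $R_j$ are independent, with $\mathbb ER_j\ge0.97/\pi>0.3$ and $\mathbb ER_j^2\le s$. By Chebyshev's inequality, $\sum_jR_j\ge k/4$ except with probability $400s/k$. On this event, every faithful $y'$ satisfies
$$\sum_j(2y'_j-1)\bar W_j\ge k/4-2\cdot k/20=0.15k.$$

Given $\mathbf y$, the $W_j$ are independent. Their total conditional variance $v(\mathbf y)$ has mean at most $sk$. For every faithful $y'$, Chebyshev's inequality then gives $\sum_j(2y_j'-1)W_j\ge k/10$, except with conditional probability $400\,v(\mathbf y)/k^2$. This sum is the total score of at most $s$ codewords, so one of them is accused. Adding the two failure bounds gives $\mathbb E\psi\le800s/k$. $\square$
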